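# Unbiasedness of robust inverse regression by one reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yu and Zhu showed that weighted inverse regression is unbiased for the central space when the standardized predictor is spherical and the weighted slice means exist. We prove their theorem with one conditional expectation and one change of variable. The proof uses neither the linearity of conditional means nor any conditional distribution of the predictor, and it adds no moment assumption. The same two steps apply to spatial medians of the slices whenever these are unique, as they are if the predictor has a density in dimension at least two.

*AMS subject classifications:* 62H12, 62G35

*Keywords:* Central space; Reflection; Sliced inverse regression; Spatial median

## 1. Introduction

A regression with many predictors is easier to study if the response depends on only a few linear combinations of them. Let $Y$ be the response and $\mathbf X\in\mathbb R^p$ the predictor. A subspace with orthogonal projection $\mathbf P$ is a dimension reduction space if

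$$Y\perp\!\!\!\perp \mathbf X\mid \mathbf P\mathbf X. \tag{1}$$

We write $\mathcal S_{Y|\mathbf X}$ for the intersection of all such subspaces. This is the central space [1] when it satisfies (1) itself, a property we shall not need.

Sliced inverse regression [7] finds directions in $\mathcal S_{Y|\mathbf X}$ by averaging the predictor over slices of the response. These averages may not exist under heavy tails. Contour projection [9] and weighted canonical correlation [10] therefore downweight distant predictor values. Dong, Yu and Zhu [3] allowed a general radial weight and also proposed a method based on medians. They worked with elliptical densities

$$f(\mathbf x)=|\boldsymbol\Gamma|^{-1/2}g\{(\mathbf x-\boldsymbol\mu)^{\mathrm T}\boldsymbol\Gamma^{-1}(\mathbf x-\boldsymbol\mu)\}, \tag{2}$$

where $\boldsymbol\Gamma$ is positive definite. Under (2), $\mathbf Z=\boldsymbol\Gamma^{-1/2}(\mathbf X-\boldsymbol\mu)$ is spherical: $\mathbf O\mathbf Z$ has the same law as $\mathbf Z$ for every orthogonal matrix $\mathbf O$.

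The classical proof of unbiasedness [7] rests on the linearity of conditional means, which is a property of spherical laws with finite mean [5]. The closest work to ours is that of Kurnaz [6, Section 4.3], on weighted least squares directions in a single-index model with $E\|\mathbf Z\|<\infty$. That paper explains its result by the symmetry of the component orthogonal to the index, conditionally on the index, the radius and the response. It also observes that purely radial weights can be handled by reweighting, a device it traces to Cook and Nachtsheim [2]. Arguments by sign changes and orthogonal equivariance are standard for spatial signs and medians; see, for example, [4]. We claim no novelty for the use of symmetry.

In this note we prove Theorem 1 of [3] without any statement about a conditional law or conditional mean of $\mathbf Z$. We first replace the slice indicator by its conditional expectation given $\mathbf Z$. The response then disappears from the calculation, and a single reflection of $\mathbf Z$ finishes the proof. Section 2 treats weighted means, Section 3 treats medians, and Section 4 examines the symmetry that is used. The proofs are in the Appendix.

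Throughout, $J_1,\dots,J_H$ is a measurable partition of the range of $Y$, $I_h(Y)$ is the indicator of $Y\in J_h$, and $p_h=E\{I_h(Y)\}$. Slices with $p_h=0$ are discarded. A density is assumed only where stated.

## 2. Weighted inverse regression

Let $\kappa:[0,\infty)\to\mathbb R$ be a Borel function. Following [3], put

$$\boldsymbol\mu_{\kappa,h}=E\{\kappa(\|\mathbf Z\|)\mathbf Z\mid Y\in J_h\},\qquad \mathbf K_{\mathrm{WIRE}}=\sum_{h=1}^H p_h\,\boldsymbol\mu_{\kappa,h}\boldsymbol\mu_{\kappa,h}^{\mathrm T}. \tag{3}$$

**Theorem 1** (Dong, Yu and Zhu [3])**.** *If $\mathbf Z$ is spherical and the expectations in (3) exist as finite Lebesgue integrals, then $\operatorname{span}(\mathbf K_{\mathrm{WIRE}})\subseteq\mathcal S_{Y|\mathbf Z}$.*

Since $\mathbf b^{\mathrm T}\mathbf Z=(\boldsymbol\Gamma^{-1/2}\mathbf b)^{\mathrm T}(\mathbf X-\boldsymbol\mu)$, the conclusion on the original scale is $\boldsymbol\Gamma^{-1/2}\operatorname{span}(\mathbf K_{\mathrm{WIRE}})\subseteq\mathcal S_{Y|\mathbf X}$. The weight may be unbounded or change sign, and neither $\mathbf Z$ nor $\kappa(\|\mathbf Z\|)$ need be integrable.

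To see what the proof saves, let $\mathbf P$ project onto a dimension reduction space for $Y$ given $\mathbf Z$. The other routes known to us are as follows.

* **Iterated conditioning.** The argument of [7], recalled in [3, Section 2], extends to weights if one conditions on $\mathbf G=(\mathbf P\mathbf Z,\|\mathbf Z\|)$. One must show that $Y\perp\!\!\!\perp\mathbf Z\mid\mathbf G$ and that the conditional mean of $\mathbf Z$ given $\mathbf G$ is $\mathbf P\mathbf Z$, suitably interpreted when $\mathbf Z$ has no mean. The tower property then gives the result.
* **Reweighting** [2, 6]. One tilts the joint law by $\kappa(\|\mathbf Z\|)$ and checks that sphericity and conditional independence survive. One then applies the theorem of [7], together with the linearity property behind it. Signed or nonintegrable weights need a further splitting or truncation.
* **Conditional symmetry** [6]. One shows that $\mathbf Z-\mathbf P\mathbf Z$ is symmetric given $(\mathbf P\mathbf Z,\|\mathbf Z\|,Y)$, and then integrates. Establishing this symmetry already requires both conditional independence and sphericity.

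Each route passes through an intermediate result about the predictor under conditioning. The proof in the Appendix has no such stage. It consists of the single display (5), in which the definitions of dimension reduction space and sphericity are each used once.

## 3. Sliced inverse medians

A spatial median of the $h$th slice is a minimizer $\mathbf m_h$ of

$$L_h(\mathbf m)=E\{\|\mathbf Z-\mathbf m\|-\|\mathbf Z\|\mid Y\in J_h\}. \tag{4}$$

The integrand is at most $\|\mathbf m\|$ in absolute value, so no moments are needed. Put $\mathbf K_{\mathrm{SIME}}=\sum_h p_h\mathbf m_h\mathbf m_h^{\mathrm T}$.

**Theorem 2.** *If $\mathbf Z$ is spherical and each $L_h$ has a unique minimizer, then $\operatorname{span}(\mathbf K_{\mathrm{SIME}})\subseteq\mathcal S_{Y|\mathbf Z}$. The minimizers exist and are unique whenever $p\ge2$ and $\mathbf Z$ has a density, in particular under (2) with $p\ge 2$.*

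The unbiasedness of sliced inverse median estimation is due to [3]; we have formulated it here for the standard spatial median. Uniqueness of that median is classical [8], and we include the short argument for completeness.

## 4. Discussion

The proof of Theorem 1 uses sphericity only through invariance under the reflection in the dimension reduction space. For a hyperplane this invariance is also necessary, if the conclusion is to hold for all responses and weights. The following statement is in the spirit of Eaton's characterization [5], and is not used in proving Theorems 1 and 2.

**Proposition 1.** *Let $\mathbf Z$ be any random vector in $\mathbb R^p$, let $\mathbf v$ be a unit vector, and put $\mathbf P=\mathbf I_p-\mathbf v\mathbf v^{\mathrm T}$. The following are equivalent.*

*(a) $(2\mathbf P-\mathbf I_p)\mathbf Z$ has the same law as $\mathbf Z$.*

*(b) $E\{\kappa(\|\mathbf Z\|)\,Y\,\mathbf Z\}$ is orthogonal to $\mathbf v$ for every bounded Borel $\kappa$ with bounded support and every $\{0,1\}$-valued $Y$ with $Y\perp\!\!\!\perp\mathbf Z\mid\mathbf P\mathbf Z$.*

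The simplification offered here is the removal of intermediate results from an already elementary theorem, and the calculation may be familiar to specialists. Our comparison is based on the text of [3] through Theorem 1 and the discussion following it, and on the main text of [6]. We did not have access to the remainder of [3] or the supplement of [6].

## Appendix. Proofs

**Proof of Theorem 1.** Fix a slice $h$ and a dimension reduction space $\mathcal S$ for $Y$ given $\mathbf Z$, with orthogonal projection $\mathbf P$. The reflection $\mathbf R=2\mathbf P-\mathbf I_p$ is orthogonal, satisfies $\mathbf P\mathbf R=\mathbf P$, and fixes exactly the vectors of $\mathcal S$.

Since $Y\perp\!\!\!\perp\mathbf Z\mid\mathbf P\mathbf Z$, we have $E\{I_h(Y)\mid\mathbf Z\}=q(\mathbf P\mathbf Z)$ for a Borel function $q$ with values in $[0,1]$. Condition on $\mathbf Z$, and then replace $\mathbf Z$ by $\mathbf R\mathbf Z$, which has the same law, norm and projection:

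$$p_h\boldsymbol\mu_{\kappa,h}=E\{\kappa(\|\mathbf Z\|)\,q(\mathbf P\mathbf Z)\,\mathbf Z\}=E\{\kappa(\|\mathbf Z\|)\,q(\mathbf P\mathbf Z)\,\mathbf R\mathbf Z\}=p_h\mathbf R\boldsymbol\mu_{\kappa,h}. \tag{5}$$

Both integrands are integrable, because their norms have expectation $E\{|\kappa(\|\mathbf Z\|)|\,\|\mathbf Z\|\,I_h(Y)\}<\infty$.

Thus $\boldsymbol\mu_{\kappa,h}\in\mathcal S$ for every $h$ and every $\mathcal S$. The columns of $\mathbf K_{\mathrm{WIRE}}$ are linear combinations of these vectors, so they lie in $\mathcal S_{Y|\mathbf Z}$. $\square$

**Proof of Theorem 2.** Take $\mathcal S$, $\mathbf R$ and $q$ as above. Since $\mathbf R$ is orthogonal and $\mathbf R^2=\mathbf I_p$, we have $\|\mathbf R\mathbf z-\mathbf m\|=\|\mathbf z-\mathbf R\mathbf m\|$. The same two steps give

$$p_hL_h(\mathbf m)=E\{(\|\mathbf Z-\mathbf m\|-\|\mathbf Z\|)\,q(\mathbf P\mathbf Z)\}=E\{(\|\mathbf Z-\mathbf R\mathbf m\|-\|\mathbf Z\|)\,q(\mathbf P\mathbf Z)\}=p_hL_h(\mathbf R\mathbf m).$$

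A unique minimizer is therefore fixed by $\mathbf R$ and lies in $\mathcal S$. As $h$ and $\mathcal S$ are arbitrary, the inclusion follows.

For the last assertion, $L_h$ is Lipschitz, and $L_h(\mathbf m)/\|\mathbf m\|\to1$ as $\|\mathbf m\|\to\infty$ by dominated convergence. Hence a minimizer exists. If $\mathbf a\ne\mathbf b$, then

$$2\,\|\mathbf z-(\mathbf a+\mathbf b)/2\|<\|\mathbf z-\mathbf a\|+\|\mathbf z-\mathbf b\|$$

for every $\mathbf z$ off the line through $\mathbf a$ and $\mathbf b$. When $p\ge2$ and $\mathbf Z$ has a density, that line has probability zero. Then $2L_h\{(\mathbf a+\mathbf b)/2\}<L_h(\mathbf a)+L_h(\mathbf b)$, so $\mathbf a$ and $\mathbf b$ cannot both be minimizers. $\square$

**Proof of Proposition 1.** The calculation (5) shows that (a) implies (b).

Assume (b), and put $T=\mathbf v^{\mathrm T}\mathbf Z$ and $\mathbf G=(\mathbf P\mathbf Z,\|\mathbf Z\|)$. Let $T^+$ and $T^-$ be the positive and negative parts of $T$, and define measures

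$$\nu_\pm(B)=E\{T^\pm I(\mathbf G\in B)\}.$$

They are finite on $\mathbb R^p\times[0,n]$ for every $n$. Take $Y=I(\mathbf P\mathbf Z\in C)$ and let $\kappa$ be the indicator of $D$, where $C$ and $D$ are Borel and $D$ is bounded. Then (b) gives $\nu_+(C\times D)=\nu_-(C\times D)$. Hence $\nu_+=\nu_-$.

Now $|T|=(\|\mathbf Z\|^2-\|\mathbf P\mathbf Z\|^2)^{1/2}$ is a function of $\mathbf G$. Integrating its reciprocal, where it is positive, against the two measures gives

$$\Pr(T>0,\ \mathbf G\in B)=\Pr(T<0,\ \mathbf G\in B)$$

for every Borel set $B$. So $(\mathbf G,\operatorname{sign}T)$ and $(\mathbf G,-\operatorname{sign}T)$ have the same law, and therefore so do $\mathbf P\mathbf Z+T\mathbf v$ and $\mathbf P\mathbf Z-T\mathbf v$. This is (a). $\square$

## References

[1] R.D. Cook, *Regression Graphics*, Wiley, New York, 1998.

[2] R.D. Cook, C.J. Nachtsheim, Reweighting to achieve elliptically contoured covariates in regression, J. Amer. Statist. Assoc. 89 (1994) 592–599.

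[3] Y. Dong, Z. Yu, L. Zhu, Robust inverse regression for dimension reduction, J. Multivariate Anal. 134 (2015) 71–81.

[4] A. Dürre, D. Vogel, R. Fried, Spatial sign correlation, J. Multivariate Anal. 135 (2015) 89–105.

[5] M.L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272–276.

[6] F.S. Kurnaz, Guarded readmission weighting for robust single-index Fréchet regression, arXiv:2611.34349, 2026.

[7] K.-C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[8] P. Milasevic, G.R. Ducharme, Uniqueness of the spatial median, Ann. Statist. 15 (1987) 1332–1333.

[9] H. Wang, L. Ni, C.-L. Tsai, Improving dimension reduction via contour-projection, Statist. Sinica 18 (2008) 299–311.

[10] J. Zhou, Robust dimension reduction based on canonical correlation, J. Multivariate Anal. 100 (2009) 195–209.
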